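\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}

\title{Dynamic reinsurance under convex-order constraints\\ at all dates via storage processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

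\begin{document}
\maketitle

\begin{abstract}
We study the dynamic reinsurance model of Acciaio, Garcia Flores, Marini and Pammer, whose cost is the $L^2$-norm of the ceded risk, when the insurer's risk is monitored at every date. Claims follow a Poisson random measure whose intensity has a density in time and finite first and second moments. Call a strategy efficient if no cheaper one retains a risk that is dominated by it in convex order at all dates. We prove that the efficient strategies are exactly those which replicate the final content of a storage process, fed by the claims and emptied by a deterministic monotone release rule. The Bass martingale is the case of a single release at maturity. Moreover, under convex-order bounds on any set of marginals, the martingale closest to the compensated claims is automatically Markov and an admissible treaty. We give applications to variance, Expected Shortfall and the expected area in red.
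\end{abstract}

\section{Introduction}

Optimal reinsurance balances the risk kept by an insurer against the cost of transferring the rest. Acciaio, Garcia Flores, Marini and Pammer \cite{AGMP} recently approached the continuous-time problem through optimal transport. In their model each claim may be split in any adapted way, the cost is the $L^2$-norm of the ceded risk, and the constraints concern the law of the surplus at a horizon $T$. Their strategies are jump analogues of the Bass martingale \cite{BBHK}: one applies a non-decreasing $1$-Lipschitz map to the aggregate loss at time $T$ and takes conditional expectations. We call these \emph{Bass strategies}.

Solvency is also checked before $T$. As observed in \cite[Remark 4.4]{AGMP}, constraints on intermediate marginals can be included in the search for the best Bass strategy. However, one terminal map then has to serve all dates. We shall see that a single intermediate variance constraint can make this arbitrarily more expensive than necessary. This leads to the question of the present paper: \emph{which strategies take the place of the Bass martingale when risk is monitored at all dates?}

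We answer it for constraints that respect the convex order, under the assumptions on the claims given in Section \ref{sec:model}. The answer comes from the theory of dams \cite{Mo,HR}. Let the claims flow into a notional account, whose content is written off over time by a deterministic rule. We only require that a larger content leads both to a larger write-off and to a larger remainder. If $W_T$ is the content at maturity, the associated \emph{storage strategy} is the one whose compensated retained loss is
\[
X_t=\EE[W_T\mid\Fcal_t]-\EE[W_T].
\]
Theorem \ref{thm:main} shows that the optimizer under convex-order bounds at any set of dates is a storage strategy, even when all square-integrable martingales may compete. Conversely, every storage strategy is the unique optimizer for the bounds given by its own marginals, so the class cannot be reduced. Storage strategies are Markov and form a norm-compact set. The amount they would retain from a claim of a given size is a submartingale in time. Constraints that do not respect the convex order, such as Value-at-Risk, are not covered.

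Two earlier results are particularly close. Gozlan and Juillet \cite{GJ} proved that the Wasserstein projection onto the laws dominated in convex order by a given law is induced by a contraction; see also \cite{ACJ,BBP}. On the real line this is the case of one date, and its link with reinsurance is pointed out in \cite{AGMP}. El Karoui and Meziou \cite{EKM} found the smallest martingale, in terminal convex order, that dominates a floor process at all times. Their constraint is pointwise rather than distributional. Here it corresponds to forbidding ruin, and their running supremum corresponds to the overflow of a dam.

Bass-type martingales have also been glued together to fit finitely many prescribed marginals \cite{CHL,Ma}. In our problem the marginals are unknowns, there may be a continuum of them, and the optimizer must be a treaty. Intermediate risk assessments appear as well in \cite{TGP}, which treats discrete-time Pareto optima for recursive risk measures.

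We first solve an auxiliary problem with finitely many dates. There the optimizer is a nested composition of contractions, and the write-offs are the Lagrange multipliers. The write-offs never add up to more than the total claims, however many dates there are. This bound is what allows us to prove optimality for a continuum of dates without any regularity of the rule in time.

\paragraph{Notations.}
\begin{itemize}
\item $Q_\xi$ is the left-continuous quantile function of a random variable or law $\xi$.
\item We write $\xi\preceq_c\xi'$ if $\EE[\ell(\xi)]\le\EE[\ell(\xi')]$ for all convex Lipschitz functions $\ell$. Either side may be a law.
\item $\Ccal$ is the set of non-decreasing $1$-Lipschitz maps $C:[0,\infty)\to[0,\infty)$ with $C(0)=0$. Under pointwise convergence it is compact and metrizable, and composition is continuous.
\item $\DD=\{kT2^{-j}:j\ge0,\ 0\le k\le2^j\}$ is the set of dyadic dates.
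\end{itemize}

\section{Background on Convex Order and Poisson Martingales}

We collect the classical facts that we use. For random variables $\xi,\xi'\in L^p$, optimality of the monotone coupling gives
\begin{equation}\label{eq:Wp}
\|Q_\xi-Q_{\xi'}\|_{L^p(0,1)}\le\|\xi-\xi'\|_{L^p},\qquad p=1,2.
\end{equation}
If $a$, $\xi$ and $\nu$ have finite second moments and $\xi\preceq_c\nu$, then
\begin{equation}\label{eq:HL}
\EE[a\xi]\le\int_0^1Q_aQ_\xi\le\int_0^1Q_aQ_\nu .
\end{equation}
The variables $a$ and $\xi$ are \emph{comonotone} if they are non-decreasing functions of one random variable. In that case $(a,\xi)$ has the law of $(Q_a,Q_\xi)$ under Lebesgue measure, and the first inequality in \eqref{eq:HL} is an equality.

Let $N$ be a Poisson random measure on $(0,T]\times(0,\infty)$ with $\sigma$-finite intensity $\Pi_t(dy)\,dt$. Let $\widetilde N$ be the compensated measure and $(\Fcal_t)$ the augmented filtration. For a functional $G$ of $N$, write $D_{t,y}G$ for the change in $G$ caused by adding the point $(t,y)$.

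\begin{theorem}[Clark--Ocone formula, see \cite{LP}]\label{thm:CO}
Every $G\in L^2(\Fcal_T)$ can be written as $G=\EE[G]+\iint r_t(y)\,\widetilde N(dt,dy)$, where $r$ is predictable and square-integrable, and $r_t(y)=\EE[D_{t,y}G\mid\Fcal_t]$ a.s.\ for almost every $(t,y)$.
\end{theorem}

Let $\Hcal$ be the separable Hilbert space of c\`adl\`ag square-integrable martingales with $X_0=0$, normed by $\|X\|^2=\EE[X_T^2]$. By Theorem \ref{thm:CO}, each $X\in\Hcal$ is continuous in $L^2$ and satisfies $X_{t-}=X_t$ a.s.\ at every fixed $t$.

\section{Storage strategies and the auxiliary finite-date problem}

In this section we recall the model, construct the storage strategies, and solve the problem with finitely many monitoring dates.

\subsection{Claims and admissible strategies}\label{sec:model}

The cumulative claims are $S_t=\int_{(0,t]\times(0,\infty)}y\,N(ds,dy)$, and we assume throughout that
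\begin{equation}\label{eq:ass}
\int_0^T\!\!\int_0^\infty(y+y^2)\,\Pi_t(dy)\,dt<\infty .
\end{equation}
This covers the Cram\'er--Lundberg model with square-integrable claims, its seasonal versions, and the Gamma process. Put $L_t=S_t-\EE[S_t]$. We call the model \emph{stationary} if $\Pi_t=\Pi\ne0$ for all $t$, and then write $\sigma^2=\int y^2\,\Pi(dy)$.

Following \cite{AGMP}, the retained claims form an adapted c\`adl\`ag pure-jump process $S^R$ with $S_0^R=0$ and $0\le\Delta S^R\le\Delta S$. The reinsurer receives the compensator of the ceded claims and a deterministic surcharge. If $A^R$ is the compensator of $S^R$, the surplus after reinsurance is therefore a deterministic function of time minus
\[
X=S^R-A^R\in\Hcal .
\]
We identify the strategy with $X$ and call such martingales \emph{admissible}. In the notation of \cite{AGMP}, $L=-M$ and $X=-M^R$. The cost is
\[
J(X):=\|L-X\|^2=\EE\Big[\sum_{t\le T}(\Delta S_t-\Delta S^R_t)^2\Big],
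\]
and the first expression defines $J$ on all of $\Hcal$.

\subsection{Release rules and storage strategies}

\begin{definition}[Release rule]
A release rule is a family $(C_{s,t})_{0\le s\le t\le T}$ in $\Ccal$ such that $C_{t,t}=\id$ and $C_{t,u}\circ C_{s,t}=C_{s,u}$ for $s\le t\le u$.
\end{definition}

Thus $C_{s,t}(w)$ is what remains at time $t$ of a content $w$ at time $s$, if no claim arrives in between. No regularity in $(s,t)$ is assumed. Given finitely many claims of sizes $y_i$ at times $s<\tau_1<\dots<\tau_m\le t$, set $\tau_0=s$, $w_0=w$ and
\[
w_i=C_{\tau_{i-1},\tau_i}(w_{i-1})+y_i,\qquad W^{s,w}_t=C_{\tau_m,t}(w_m).
\]
This quantity is non-decreasing and $1$-Lipschitz in $w$ and in each $y_i$, and a claim of size zero has no effect on it. For a summable family of claims we can therefore define $W_t^{s,w}$ by discarding the claims of size at most $\varepsilon$ and letting $\varepsilon\downarrow0$. We obtain the following properties.
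\begin{itemize}
\item[(W1)] The map $w\mapsto W_t^{s,w}$ is non-decreasing and $1$-Lipschitz. Adding claims of total size $y$ raises $W_t^{s,w}$ by an amount in $[0,y]$.
\item[(W2)] For $s\le t\le u$, we have $W^{s,w}_u=W_u^{t,w'}$ with $w'=W_t^{s,w}$.
\item[(W3)] Postponing a claim within $(s,t]$ does not decrease $W^{s,w}_t$.
\end{itemize}
To see (W3), let $\tau<\tau'$. A claim $y$ added at $\tau$ raises the content at $\tau'$ by at most $y$, whereas the same claim added at $\tau'$ raises it by exactly $y$. Now use (W1) and (W2).

By (W3), for fixed sizes $W_t^{s,w}$ is coordinatewise non-decreasing in $(\tau_1,\dots,\tau_m)$. Such a function has countably many discontinuities on each line parallel to $(1,\dots,1)$, so it is continuous almost everywhere. By (W1), the exceptional null set may be chosen independently of the sizes and of $w$. Given their number, the times of the claims larger than $\varepsilon$ have a joint density. Hence $W_t^{s,w}$, evaluated at $N$, is measurable for the completed $\sigma$-field of the claims in $(s,t]$.

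\begin{definition}[Storage strategy]
Given a release rule, put $W_t=W_t^{0,0}$. The storage strategy generated by the rule is $X_t=\EE[W_T\mid\Fcal_t]-\EE[W_T]$. We denote the set of storage strategies by $\Scal$.
\end{definition}

Since $0\le W_T\le S_T$, we have $\Scal\subset\Hcal$.

\begin{example}
If the only release occurs at $T$, then $W_T=C(S_T)$ a.s.\ for some $C\in\Ccal$. These are the Bass strategies of \cite[Theorem 3.4]{AGMP}. The flow of $\dot w=-\beta(t,w)$ is a release rule whenever $\beta$ is continuous, non-decreasing in $w$, and zero at $w=0$. For any function $b\ge0$, the rule $C_{s,t}(w)=w\wedge\inf_{(s,t]}b$ describes a dam of capacity $b$.
\end{example}

Put $F_t(w)=\EE[W_T^{t,w}]$. Let $W_t^\circ$ be the content at $t$ computed from the claims strictly before $t$.

\begin{proposition}\label{prop:storage}
Every storage strategy $X$ is admissible and Markov. It satisfies $X_t=F_t(W_t)-F_0(0)$, and from a claim $y$ at time $t$ it retains
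\begin{equation}\label{eq:r}
r_t(y)=F_t(W_t^\circ+y)-F_t(W_t^\circ).
\end{equation}
Both $r_t(y)$ and $y-r_t(y)$ are non-decreasing in $y$. For each $y$, the process $(r_t(y))_{0<t\le T}$ is a submartingale.
\end{proposition}

\begin{proof}
The formula for $X_t$ follows from (W2) and independence. In the same way, $\EE[D_{t,y}W_T\mid\Fcal_t]$ equals \eqref{eq:r} a.s. By (W1), $F_t$ is non-decreasing and $1$-Lipschitz, so $r_t\in\Ccal$. Theorem \ref{thm:CO} provides a predictable version of $r$, which we may take with values in $[0,y]$, such that $X=\iint r\,d\widetilde N$. Hence $X$ is admissible, with $S^R=\iint r\,dN$. By (W3), $D_{t,y}W_T$ is non-decreasing in $t$, which gives the submartingale property.

For the Markov property, let $t\le u$ and note that $F_t(w)=\EE[F_u(W_u^{t,w})]$. If $w\le w'$ and $F_t(w)=F_t(w')$, then $F_u(W_u^{t,w})\le F_u(W_u^{t,w'})$ and both sides have the same mean, so they agree a.s. The law of $X_u$ given $\Fcal_t$ thus depends on $W_t$ only through $F_t(W_t)$.
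\end{proof}

In a stationary model, the net reinsurance premium rate $\int(y-r_t(y))\,\Pi(dy)$ is consequently a supermartingale. On average, cover is bought early.

\begin{lemma}\label{lem:compact}
Let $C^j$ and $C$ be release rules generating $X^j$ and $X$. If $C^j_{s,t}\to C_{s,t}$ for all $s\le t$ in $\DD$, then $\|X^j-X\|\to0$. Moreover, $\Scal$ is norm-compact.
\end{lemma}

\begin{proof}
Fix finitely many claim sizes and regard $W_T^j$ and $W_T$ as functions of the ordered vector $\tau$ of claim times in $(0,T)$. They converge at dyadic vectors. If $\tau^-\le\tau\le\tau^+$ with $\tau^\pm$ dyadic and close to $\tau$, then (W3) gives
\[
W_T(\tau^-)\le\liminf_jW_T^j(\tau)\le\limsup_jW_T^j(\tau)\le W_T(\tau^+).
\]
So convergence holds at every continuity point of $W_T$. It therefore holds a.s.\ once the claims of size at most $\varepsilon$ are discarded. By (W1), discarding them changes each content by at most their sum, which tends to $0$ with $\varepsilon$. Thus $W_T^j\to W_T$ a.s., and also in $L^2$ by domination by $S_T$.

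Now take any sequence of rules, and pass to a subsequence along which $C^j_{s,t}$ converges for all dyadic $s\le t$. The release rules form a closed subset of the compact product space $\Ccal^{\{(s,t):s\le t\}}$. The subsequence thus has a cluster point $C$ which is a release rule, and $C$ agrees with the limits at dyadic dates. The first assertion now gives compactness.
\end{proof}

\subsection{The finite-date reinsurance problem}

Fix dates $0=t_0<t_1<\dots<t_n\le T$ and centered laws $\nu_1,\dots,\nu_n$ with finite variance. The auxiliary problem is
\begin{equation}\label{eq:aux}
\inf\{J(X):X\in\Hcal,\ X_{t_k}\preceq_c\nu_k\text{ for }k=1,\dots,n\}.
\end{equation}
Admissibility is not imposed. The feasible set is closed and convex and contains $0$, so there is a unique optimizer, the projection of $L$.

Maps $C_1,\dots,C_n\in\Ccal$ define a \emph{finite rule}, in which $C_{s,t}$ is the chronological composition of those $C_k$ with $s<t_k\le t$. Write $\Delta_k=S_{t_k}-S_{t_{k-1}}$. Almost surely, the content before the $k$-th release, the content after it, and the amount released are
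\[
\zeta_k=W_{t_{k-1}}+\Delta_k,\qquad W_{t_k}=C_k(\zeta_k),\qquad a_k=\zeta_k-C_k(\zeta_k).
\]
Let $X$ be the strategy generated by this rule. Both $a_k$ and $X_{t_k}$ are continuous non-decreasing functions of $\zeta_k$, so they are comonotone. Furthermore,
\begin{equation}\label{eq:budget}
a_k\ge0,\qquad\sum_ka_k=S_T-W_T\le S_T .
\end{equation}
In particular $L_T-X_T=\sum_k(a_k-\EE[a_k])$. Expanding the square and conditioning on $\Fcal_{t_k}$, we obtain
\begin{equation}\label{eq:id}
J(Y)=J(X)+\|Y-X\|^2-2\sum_k\EE[a_k(Y_{t_k}-X_{t_k})],\qquad Y\in\Hcal .
\end{equation}

\subsection{Solution of the auxiliary problem}

\begin{theorem}\label{thm:finite}
A feasible $X$ solves \eqref{eq:aux} if and only if it is generated by a finite rule with dates $t_1,\dots,t_n$ whose releases satisfy
\begin{equation}\label{eq:slack}
\int_0^1Q_{a_k}\,(Q_{\nu_k}-Q_{X_{t_k}})=0,\qquad k=1,\dots,n.
\end{equation}
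\end{theorem}

Condition \eqref{eq:slack} is complementary slackness. When $t_n=T$, the theorem replaces the single map of a Bass strategy by the nested expression
\[
W_T=C_n\big(\Delta_n+C_{n-1}(\Delta_{n-1}+\dots+C_1(\Delta_1))\big).
\]
As in \cite{GJ}, we dualize the convex order. The following lemma solves the resulting penalized problem by a backward recursion.

\begin{lemma}\label{lem:pen}
Let $\ell=(\ell_1,\dots,\ell_n)$ be convex Lipschitz functions. There is a finite rule, generating a strategy $X^\ell$, and there are constants $e_k$ such that $a_k+e_k\in\partial\ell_k(X^\ell_{t_k})$ a.s. For all $Y\in\Hcal$,
\begin{equation}\label{eq:pen}
\tfrac12J(Y)+\sum_k\EE[\ell_k(Y_{t_k})]\ge\tfrac12J(X^\ell)+\sum_k\EE[\ell_k(X^\ell_{t_k})]+\tfrac12\|Y-X^\ell\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Set $G_n=\id$ on $\RR$. Suppose that $G_k$ is continuous and non-decreasing, with $G_k-\id$ bounded. Then $\beta_k=\ell_k'\circ G_k$, where $\ell'_k$ is the right derivative, is bounded and non-decreasing. Let $B_k(x)$ be the unique $z$ such that
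\begin{equation}\label{eq:res}
x-z\in[\beta_k(z-),\beta_k(z+)].
\end{equation}
By continuity of $G_k$, this interval lies in $\partial\ell_k(G_k(z))$. The map $B_k$ is non-decreasing and $1$-Lipschitz, and $B_k-\id$ is bounded. Hence
\[
G_{k-1}(z):=\EE[G_k(B_k(z+\Delta_k))]
\]
has the properties assumed of $G_k$.

Choose $z_0$ with $G_0(z_0)=0$, and put $z_k=B_k(z_{k-1})$ and $C_k(w)=B_k(z_{k-1}+w)-z_k$. Then $C_k\in\Ccal$. For this finite rule, $Z_k=z_k+W_{t_k}$ satisfies $Z_k=B_k(Z_{k-1}+\Delta_k)$. Therefore $\EE[Z_n\mid\Fcal_{t_k}]=G_k(Z_k)$ and $\EE[Z_n]=0$. Since $W_T=W_{t_n}+S_T-S_{t_n}$, it follows that $X^\ell_{t_k}=G_k(Z_k)$. By \eqref{eq:res},
\[
a_k+z_{k-1}-z_k=Z_{k-1}+\Delta_k-Z_k\in\partial\ell_k(X^\ell_{t_k}).
\]
As $Y_{t_k}-X^\ell_{t_k}$ is centered, we get $\EE[a_k(Y_{t_k}-X^\ell_{t_k})]\le\EE[\ell_k(Y_{t_k})-\ell_k(X^\ell_{t_k})]$. Inserting this in \eqref{eq:id} proves \eqref{eq:pen}.
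\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Assume \eqref{eq:slack} and let $Y$ be feasible. By \eqref{eq:HL} and comonotonicity,
\[
\EE[a_kY_{t_k}]\le\int_0^1Q_{a_k}Q_{\nu_k}=\int_0^1Q_{a_k}Q_{X_{t_k}}=\EE[a_kX_{t_k}],
\]
so $X$ is optimal by \eqref{eq:id}.

Conversely, let $X$ be the optimizer. For $\ell$ as in Lemma \ref{lem:pen}, define
\[
\Lambda(Y,\ell)=\tfrac12J(Y)-\sum_k\Big(\int\ell_k\,d\nu_k-\EE[\ell_k(Y_{t_k})]\Big).
\]
This function is convex and weakly lower semicontinuous in $Y$. It is affine in $\ell$ and continuous for the Lipschitz norm. Its supremum over $\ell$ is $\frac12J(Y)$ if $Y$ is feasible, and $+\infty$ otherwise. The weakly compact ball $\{J\le J(0)\}$ contains $X$. It also contains each $X^\ell$, by \eqref{eq:pen} with $Y=0$ and Jensen's inequality. The minimax theorem \cite{Si} on this ball gives $\sup_\ell\Lambda(X^\ell,\ell)=\frac12J(X)$.

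Take a maximizing sequence $\ell^j$, with strategies $X^j$, maps $C^j_k$ and releases $a_k^j$. By \eqref{eq:pen},
\[
\tfrac12\|X-X^j\|^2\le\Lambda(X,\ell^j)-\Lambda(X^j,\ell^j)\le\tfrac12J(X)-\Lambda(X^j,\ell^j)\longrightarrow0 .
\]
Along a subsequence, $C_k^j\to C_k$ for every $k$. By \eqref{eq:budget} and dominated convergence, the $a_k^j$ converge in $L^2$ to the releases $a_k$ of the limiting finite rule, and this rule generates $X$.

By comonotonicity, $Q_{a_k^j}+e_k^j\in\partial\ell_k^j(Q_{X^j_{t_k}})$ almost everywhere. Since $\nu_k$ and $X^j_{t_k}$ are centered,
\[
\sum_k\int_0^1Q_{a^j_k}(Q_{\nu_k}-Q_{X^j_{t_k}})\le\sum_k\Big(\int\ell^j_k\,d\nu_k-\EE[\ell^j_k(X^j_{t_k})]\Big)=\tfrac12J(X^j)-\Lambda(X^j,\ell^j).
\]
The right-hand side tends to $0$. By \eqref{eq:Wp}, the integrals in \eqref{eq:slack} thus have a non-positive sum. Each is non-negative by \eqref{eq:HL}, so all vanish.
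\end{proof}

\section{Main Problem and Characterization of Efficient Strategies}

We now allow an arbitrary non-empty set $I\subset(0,T]$ of monitoring dates. Given centered laws $(\nu_t)_{t\in I}$ with finite variance, the main problem is
\begin{equation}\label{eq:main}
\inf\{J(X):X\in\Hcal,\ X_t\preceq_c\nu_t\text{ for all }t\in I\}.
\end{equation}
For $X,Y\in\Hcal$, write $Y\preceq X$ if $Y_t\preceq_cX_t$ for every $t\in[0,T]$. An admissible $X$ is \emph{efficient} if there is no admissible $Y\preceq X$ with $J(Y)<J(X)$.

\begin{theorem}[Efficient strategies are the storage strategies]\label{thm:main}
Assume \eqref{eq:ass}. Problem \eqref{eq:main} has a unique optimizer, and it is a storage strategy. In particular, it is admissible and Markov. Moreover, for $X\in\Hcal$ the following are equivalent:
\begin{itemize}
\item[(i)] $X$ is admissible and efficient;
\item[(ii)] $X$ is a storage strategy;
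\item[(iii)] $J(Y)\ge J(X)+\|Y-X\|^2$ for every $Y\in\Hcal$ with $Y\preceq X$.
\end{itemize}
\end{theorem}

\begin{remark}
By (iii), a storage strategy is the unique cheapest martingale in $\Hcal$ with its one-dimensional marginals. This is the counterpart of \cite[Theorem 3.4]{AGMP} for a prescribed flow of laws. It also shows that an efficient strategy is determined by its marginals.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The feasible set of \eqref{eq:main} is closed and convex and contains $0$, so there is a unique optimizer $X^*$. Since $\Hcal$ is separable, countably many of the constraints define the same set. Let $X^{(j)}$ be the optimizer under the first $j$ of them. The projection inequality gives
\[
J(X^{(j)})+\|X^{(i)}-X^{(j)}\|^2\le J(X^{(i)})\le J(X^*),\qquad i\ge j.
\]
Thus $X^{(j)}$ converges. The limit is feasible and costs at most $J(X^*)$, so it is $X^*$. Theorem \ref{thm:finite} and Lemma \ref{lem:compact} give $X^*\in\Scal$, and Proposition \ref{prop:storage} applies.

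Now let $X\in\Hcal$, and take for $\nu_t$ the law of $X_t$, $0<t\le T$. Then $X^*$ is admissible, $X^*\preceq X$, and $J(X^*)<J(X)$ unless $X^*=X$. Hence each of (i) and (iii) implies (ii). Together, (ii) and (iii) imply (i). It remains to prove that (ii) implies (iii).

\emph{Step 1: discretization.} Let $X$ be generated by a rule $C$, and let $Y\preceq X$. Let $X^j$ be generated by the finite rule with dates $t_k=kT2^{-j}$ and maps $C_k=C_{t_{k-1},t_k}$. This rule agrees with $C$ on pairs of grid dates, so $\delta_j:=\|X^j-X\|\to0$ by Lemma \ref{lem:compact}. We omit the index $j$ from $t_k$, $\zeta_k$ and $a_k$. By \eqref{eq:id} for $X^j$, it suffices to show that
\begin{equation}\label{eq:goal}
\limsup_{j\to\infty}\sum_k\EE[a_k(Y_{t_k}-X^j_{t_k})]\le0 .
\end{equation}
The difficulty is that $Y$ need not be dominated by $X^j$, while the number of terms is unbounded.

Fix $\eta\in(0,1/4)$ and put $\gamma_k=Q_{a_k}(1-\eta)$. We split $a_k$ into $\bar a_k=a_k\wedge\gamma_k$ and $(a_k-\gamma_k)^+$. Since $\eta\gamma_k\le\EE[a_k]$, the bound \eqref{eq:budget} gives $\sum_k\gamma_k\le\EE[S_T]/\eta$.

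\emph{Step 2: the truncated releases.} The variables $\bar a_k$ and $X^j_{t_k}$ are comonotone, and $0\le\bar a_k\le\gamma_k$. By \eqref{eq:HL} and \eqref{eq:Wp},
\[
\EE[\bar a_k(Y_{t_k}-X^j_{t_k})]\le\int_0^1Q_{\bar a_k}(Q_{X_{t_k}}-Q_{X^j_{t_k}})\le\gamma_k\delta_j .
\]
These terms add up to at most $\delta_j\EE[S_T]/\eta$.

\emph{Step 3: the large releases.} Define
\[
q_\eta(t)=Q_{X_t}(1-2\eta),\qquad R_\eta=\sup_{t\in\DD}\,(Y_t-q_\eta(t))^+ .
\]
Recall that $a_k$ and $X^j_{t_k}$ are continuous non-decreasing functions of $\zeta_k$. On $\{a_k>\gamma_k\}$ we therefore have $\zeta_k>Q_{\zeta_k}(1-\eta)$, and
\[
X^j_{t_k}\ge Q_{X^j_{t_k}}(1-\eta)\ge q_\eta(t_k)-\delta_j/\eta .
\]
The last inequality follows from \eqref{eq:Wp} by integrating $Q_{X_{t_k}}-Q_{X^j_{t_k}}$ over $(1-2\eta,1-\eta)$. Using \eqref{eq:budget} again, we get
\[
\sum_k\EE[(a_k-\gamma_k)^+(Y_{t_k}-X^j_{t_k})]\le\EE[S_T(R_\eta+\delta_j/\eta)].
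\]
Together with Step 2, this bounds the left-hand side of \eqref{eq:goal} by $\EE[S_TR_\eta]$.

\emph{Step 4: the limit $\eta\downarrow0$.} Let $b(t)=\operatorname{ess\,sup}X_t\in[0,\infty]$. This function is non-decreasing because $X$ is a martingale, and $q_\eta(t)\uparrow b(t)$ as $\eta\downarrow0$. Set $Y_{0-}=0$. For fixed $t$, the convex order gives $Y_{t-}=Y_t\le b(t)$ a.s. We use this on $\DD$ and at the countably many discontinuities of $b$, and take one-sided limits at the other dates. It follows that, almost surely,
\[
Y_t\vee Y_{t-}\le b(t)\quad\text{for all }t\in[0,T].
\]
The path $t\mapsto Y_t\vee Y_{t-}$ is upper semicontinuous. The function $q_\eta$ is lower semicontinuous, because the law of $X_t$ is weakly continuous in $t$ and we use left-continuous quantiles. So the functions $t\mapsto(Y_t\vee Y_{t-}-q_\eta(t))^+$ are upper semicontinuous and decrease pointwise to $0$. By Dini's theorem they converge uniformly, and $R_\eta\to0$ a.s.

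Finally, $q_\eta(t)\ge Q_{X_t}(1/2)\ge-2\|X\|$. Thus $R_\eta\le\sup_t|Y_t|+2\|X\|$, which lies in $L^2$ by Doob's inequality. Dominated convergence gives $\EE[S_TR_\eta]\to0$, and \eqref{eq:goal} follows.
\end{proof}

The theorem applies to any requirement that is preserved when risk and cost are both reduced. A static condition of this kind, convex-order solidity, is used in \cite{BL}.

\begin{corollary}\label{cor:general}
Let $K$ be a non-empty set of admissible strategies. Suppose that, whenever $X\in K$, every admissible $Y\preceq X$ with $J(Y)\le J(X)$ is in $K$. Then every minimizer of $J$ over $K$ is a storage strategy. If $K$ is norm-closed relative to the admissible strategies, a minimizer exists.
\end{corollary}

\begin{proof}
For $X\in K$, the optimizer of \eqref{eq:main} for the marginals of $X$ lies in $K\cap\Scal$. It is strictly cheaper than $X$ unless it equals $X$. If $K$ is relatively closed, then $K\cap\Scal$ is compact by Lemma \ref{lem:compact}.
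\end{proof}

The set $K$ need not be convex. The corollary covers bounds on the variance or Expected Shortfall of the surplus at any dates, and bounds on its expected deficit integrated over time. For the last two, the surcharge may be a non-decreasing function of the cost, as in \cite[Section 4.2]{AGMP}.

\begin{remark}[Sharp error of discrete monitoring]
Let the model be stationary, let $I=(0,T]$, and let $(\nu_t)$ be non-decreasing in convex order. Let $X^*$ solve \eqref{eq:main}, and let $X^h$ be the optimizer when only the multiples of $h=T/n$ are monitored. Then
\[
\|X^*-X^h\|^2\le J(X^*)-J(X^h)\le\sigma^2h .
\]
The first bound is the projection inequality. For the second, let $Y$ cede everything up to time $h$ and then run $X^h$, from its beginning, on the later claims. Then $J(Y)\le\sigma^2h+J(X^h)$. For $t\ge h$, choose a monitored date $t'\in(t-h,t]$. The variable $Y_t$ has the law of $X^h_{t-h}$, and $X^h_{t-h}\preceq_cX^h_{t'}\preceq_c\nu_{t'}\preceq_c\nu_t$, so $Y$ is feasible. Both bounds are attained when $\nu_t$ is the Dirac mass at $0$ for $t<h$ and the law of $L_t$ for $t\ge h$, since then $X^h=L$ and $X^*_h=0$.
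\end{remark}

We finish with three applications.

\subsection{An intermediate variance constraint}

The first application measures what is lost by using only Bass strategies.

\begin{proposition}
In a stationary model, impose $\operatorname{Var}(X_s)\le q^2\operatorname{Var}(L_s)$ at one date $s\in(0,T)$, where $0\le q<1$. The optimal cost is $(1-q)^2\sigma^2s$. The optimal cost among Bass strategies is $(1-q)^2\sigma^2T$.
\end{proposition}

\begin{proof}
The triangle inequality gives $J(X)\ge\EE[(L_s-X_s)^2]\ge(1-q)^2\sigma^2s$. Equality holds for the single release $C_1(w)=qw$ at time $s$, which is a quota share that expires at $s$.

For a Bass strategy, $X_T$ is a function of $L_T$. Since $L$ is an integrable L\'evy process, $\EE[L_s\mid L_T]=(s/T)L_T$. Therefore
\[
\EE[X_TL_T]=\frac Ts\,\EE[X_TL_s]=\frac Ts\,\EE[X_sL_s]\le q\sigma^2T .
\]
Hence $\EE[(L_T-X_T)L_T]\ge(1-q)\sigma^2T$, and the Cauchy--Schwarz inequality gives $J(X)\ge(1-q)^2\sigma^2T$. The Bass strategy $X=qL$ attains this value.
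\end{proof}

\subsection{Expected Shortfall constraints at several dates}

For $p\in(0,1)$, the Expected Shortfall of a loss $\xi$ is, by \cite{RU},
\[
\mathrm{ES}_p(\xi)=\frac1p\int_{1-p}^1Q_\xi=\min_{v\in\RR}\Big\{v+\frac1p\,\EE[(\xi-v)^+]\Big\}.
\]
Under finitely many such constraints, one layer of the account is written off at each date. The problem thus reduces to $2n$ real parameters.

\begin{proposition}
Let $\rho_1,\dots,\rho_n>0$. The minimizer of $J$ subject to $\mathrm{ES}_{p}(X_{t_k})\le\rho_k$, $k=1,\dots,n$, is generated by a finite rule of the form
\[
C_k(w)=w-\min\{(w-d_k)^+,l_k\},\qquad d_k,l_k\ge0 .
\]
\end{proposition}

\begin{proof}
The constraints are convex and continuous on $\Hcal$, and $0$ satisfies them strictly. So the optimizer $X$ over $\Hcal$ minimizes $\frac12J(Y)+\sum_k\lambda_k\mathrm{ES}_p(Y_{t_k})$ for some multipliers $\lambda_k\ge0$. Let $v_k$ attain the minimum in the formula for $\mathrm{ES}_p(X_{t_k})$. Then $X$ also minimizes the left-hand side of \eqref{eq:pen} for $\ell_k(x)=\lambda_k(x-v_k)^+/p$, so $X=X^\ell$. In \eqref{eq:res} we have $\beta_k=(\lambda_k/p)\one_{[x_k,\infty)}$ for some $x_k\in\RR$. Thus $B_k(x)=x-\min\{(x-x_k)^+,\lambda_k/p\}$, and $C_k(w)=B_k(z_{k-1}+w)-B_k(z_{k-1})$ has the stated form.
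\end{proof}

\subsection{Expected area in red}

The storage structure also leads to a closed-form solution of a problem with infinite horizon, which we verify directly. Consider the Cram\'er--Lundberg model on $[0,\infty)$, so that $\Pi$ is finite, and assume $\int y^3\,\Pi(dy)<\infty$. The surplus under a strategy $X$ is $U^X_t=u+ct-X_t$, where $u\ge0$ and $c>0$ is the profit rate net of a fixed surcharge. For $\kappa>0$, we penalize the expected area in red of Loisel \cite{Lo} and minimize
\begin{equation}\label{eq:red}
\frac12\,\EE\Big[\sum_{t>0}(\Delta S_t-\Delta S_t^R)^2\Big]+\kappa\,\EE\Big[\int_0^\infty(U^X_t)^-\,dt\Big].
\end{equation}
Let $\bar L=\sup_{t\ge0}(L_t-ct)$, and let $\psi(z)=\PP(\bar L>z)$ be the classical ruin probability, equal to $1$ for $z<0$. Put
\[
\theta=\frac{\kappa}{c+\kappa},\qquad\Phi(z)=\int_0^z(1-\theta\psi(x))\,dx,\qquad z_0=\Phi^{-1}(u).
\]
Let $Z$ be the refracted risk process \cite{KL} defined by
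\[
Z_t=z_0+ct-L_t+\kappa O_t,\qquad O_t=\int_0^t\one_{\{Z_s<0\}}\,ds .
\]

\begin{proposition}
Under these assumptions, the unique admissible minimizer of \eqref{eq:red} cedes, from a claim $y$ at time $t$, the amount
\[
\theta\int_{Z_{t-}-y}^{Z_{t-}}\psi(x)\,dx .
\]
Its surplus is $\Phi(Z_t)$.
\end{proposition}

Each layer of a claim is thus ceded in proportion to the ruin probability at the level of $Z$ that it crosses. The account is $W=S-\kappa O$, released at the constant rate $\kappa$ while $Z<0$. The formal limit $\kappa=\infty$ is a floor constraint of the type solved in \cite{EKM}.

\begin{proof}
Let $X$ be the stated strategy, which is admissible since $0\le\theta\psi\le1$. Write $m=\int y\,\Pi(dy)$ and $\overline\Pi(y)=\Pi((y,\infty))$. We use two consequences of the Pollaczek--Khinchine formula \cite{AA}: $\EE[\bar L^2]<\infty$, and
\[
(c+m)\psi(z)=\int_0^\infty\psi(z-y)\overline\Pi(y)\,dy,\qquad z\ge0 .
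\]
This equation for $z\ge0$, and $(c+\kappa)(1-\theta)=c$ for $z<0$, yield
\[
(c+m+\kappa\one_{\{z<0\}})(1-\theta\psi(z))=c+\int(\Phi(z)-\Phi(z-y))\,\Pi(dy).
\]
At $z=Z_{t-}$, the left-hand side is the slope of $\Phi(Z)$ between claims, and $\Phi(z)-\Phi(z-y)$ is the retained part of a claim $y$. Hence $\Phi(Z)=U^X$, and the ceded martingale is
\[
V_t:=L_t-X_t=z_0-u+\kappa O_t-\theta\int_0^{Z_t}\psi(x)\,dx .
\]
Whenever $Z_t<0$, we have $\kappa O_t+Z_t^-\le\bar L-z_0$. So $\kappa O_\infty$ and $\sup_tZ_t^-$ are at most $(\bar L-z_0)^+\in L^2$. Also $Z_t\to\infty$ and $\int_0^\infty\psi=\EE[\bar L]<\infty$. It follows that $V$ is bounded in $L^2$, that $V_\infty-\kappa O_\infty$ is constant, and that \eqref{eq:red} is finite at $X$.

Let $Y$ be admissible with \eqref{eq:red} finite, and put $V'=L-Y$. This martingale is bounded in $L^2$, and $V'-V=U^Y-U^X$. Since $Z_t<0$ exactly when $U_t^X<0$, Fubini's theorem and conditioning give
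\[
\EE[V_\infty(V'_\infty-V_\infty)]=\kappa\,\EE\int_0^\infty\one_{\{U^X_t<0\}}(U_t^Y-U_t^X)\,dt\ge\kappa\,\EE\int_0^\infty\big((U_t^X)^--(U_t^Y)^-\big)\,dt .
\]
The first term of \eqref{eq:red} equals $\frac12\EE[V_\infty^2]$ at $X$ and $\frac12\EE[(V'_\infty)^2]$ at $Y$. The value at $Y$ therefore exceeds the value at $X$ by at least $\frac12\EE[(V'_\infty-V_\infty)^2]$, which is positive unless $Y=X$.
\end{proof}

\end{document}
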